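# The Gaussian Covariance Formula for General Noise under Adaptive Sampling, with an Application to Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows that the Gaussian formula for the posterior covariance in a linear bandit stays accurate when the noise is not Gaussian. The actions may be chosen by any adaptive rule. The noise may have any density whose logarithm has bounded second and third derivatives, so it may be skewed, multimodal, or without a mean. The prior is Gaussian, with a covariance that is bounded in some finite Schatten norm. We prove that, with high probability, the true posterior covariance matches the Gaussian formula in every direction and at every round, once the inverse noise variance is replaced by the Fisher information. The error bound involves neither the dimension nor the horizon, and its order is optimal even for non-adaptive actions. For the prior $\mathcal N(0,I/d)$, the relative error is $O(\sqrt{(\log d)/d})$ at all times. We also obtain a finite-sample Bernstein–von Mises theorem for all low-dimensional marginals at once. As an application, Thompson sampling with $K$ adaptively chosen actions per round has Bayesian regret $O(\sqrt{dT\log K\log T})$, in place of the known $O(d\sqrt{T\log T})$. The regret bound extends to priors on the unit ball, at a price given by their relative entropy to a Gaussian.

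## 1. Introduction

In a stochastic linear bandit, a decision-maker picks actions $A_1,A_2,\dots$ in the unit ball of $\mathbb R^d$ and observes $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$. Much of the theory is built on the matrices
$$
\Sigma_t^{-1}:=\Sigma_1^{-1}+J\sum_{s<t}A_sA_s^\top, \tag{1.1}
$$
for two reasons. The first is algebraic: the elliptical potential lemma of Lai and Wei (1982) bounds $\sum_{t\le T}A_t^\top\Sigma_tA_t$ by a multiple of $\log(\det\Sigma_1/\det\Sigma_{T+1})$. The second is statistical: if the prior is $\mathcal N(0,\Sigma_1)$ and the noise is $\mathcal N(0,1/J)$, then the posterior is Gaussian with covariance $\Sigma_t$, however the actions were chosen.

Hamidi and Bayati (2021) studied the true posterior covariance $\Gamma_t$ for other distributions. They identified three obstacles: $\Gamma_t$ has no closed form, it depends on the rewards as well as the actions, and it can increase. For $\|\Theta^\star\|\le1$ and noise of variance at most $\sigma^2$, they nevertheless proved
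$$
\mathbb E\sum_{t\le T}A_t^\top\Gamma_tA_t\le 2\max(\sigma^2,1)\log\det(I+T\Gamma_1).
$$
This controls $\Gamma_t$ on average over time, and only in the directions that are played. It leaves open how $\Gamma_t$ compares with $\Sigma_t$.

Our main result is that, for a Gaussian prior and smooth noise, the two matrices nearly coincide. Let $J$ be the Fisher information of the noise. With probability $1-\delta$, for all $t\ge1$,
$$
(1+\rho_t)^{-2}\,\Sigma_t\preccurlyeq\Gamma_t\preccurlyeq(1+\rho_t)^{2}\,\Sigma_t,
\qquad
\rho_t=\operatorname{polylog}(e/\delta)\sqrt{\|\Sigma_t\|\log\frac{e^2}{\|\Sigma_t\|}}. \tag{1.2}
$$
The constants do not depend on the dimension, the horizon, or the rule that selects the actions. Up to powers of $1+\rho_t$, all three obstacles disappear, and the elliptical potential lemma for $\Gamma_t$ becomes a two-sided estimate along the sample path.

The existing tools do not give such a comparison. The confidence ellipsoids of Abbasi-Yadkori et al. (2011) lose a factor of order $d\log t$, and Lattimore (2023) shows, in continuous time, that such bounds cannot be improved in general under adaptive designs. If the prior and the noise are strongly log-concave, as in Zhu et al. (2026), convexity gives a one-sided comparison up to a constant. Here the posterior can be multimodal.

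On the asymptotic side, Hu (1997) used a recursion for $\Gamma_t$ to study consistency. Du et al. (2025) proved Bernstein–von Mises theorems for adaptive data in fixed dimension. They treat Gaussian noise under the Lai–Wei eigenvalue condition, as well as exponential-family multi-armed bandits, and they leave more general likelihoods open. Their results hold at each fixed parameter, whereas ours hold with high probability under the prior. Spokoiny (2023) and Katsevich (2023) give finite-sample Gaussian approximations in high dimension, under conditions on the log-posterior that they verify for non-adaptive data.

Our second result concerns linear Thompson sampling (LinTS) with changing sets of $K$ actions. In the fully Gaussian model, the argument of Russo and Van Roy (2014) gives regret of order $\sqrt{dT}$ up to logarithms of $K$ and $T$. For general noise, this order was known for a fixed action set (Russo and Van Roy 2016). With changing action sets, the bounds we know are $O(d\sqrt{T\log T})$ (Hamidi and Bayati 2021) or polynomial in $K$ (Neu et al. 2022). We prove $O(\sqrt{dT\log K\log T})$ for Gaussian priors, and $O(\sqrt{dT\log(dK)\log T})$ for the uniform prior on the ball.

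Section 2 presents the comparison (1.2), and Section 3 presents the application. All proofs are in Appendices A and B.

## 2. The Posterior Covariance for General Noise

Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. and independent of $\Theta^\star$. Let $\omega_1,\omega_2,\dots$ be auxiliary randomness, independent of $\Theta^\star$ and the noise, and put $\mathcal F_t:=\sigma(\omega_1,Y_1,\dots,Y_{t-1},\omega_t)$. Each action $A_t$ is $\mathcal F_t$-measurable with $\|A_t\|\le1$, and $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$.

We write $\pi_t$ for the law of $\Theta^\star$ given $\mathcal F_t$, and $\mu_t,\Gamma_t$ for its mean and covariance. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_B^2:=x^\top Bx$.

The noise has a density $f=e^{-U}$ with $U\in C^3(\mathbb R)$ and
$$
|U''|\le M,\qquad |U'''|\le M. \tag{2.1}
$$
Its Fisher information is $J=\mathbb E\,U'(\varepsilon_1)^2=\mathbb E\,U''(\varepsilon_1)>0$, and $\Sigma_t$ is defined by (1.1).

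Condition (2.1) holds for the Gaussian, logistic, Student and Cauchy laws. It also holds for *every* noise law after adding an independent logistic variable of arbitrarily small scale. Indeed, a logistic density has bounded ratios $f^{(k)}/f$ for $k\le3$. This property survives convolution with any law, and it implies (2.1).

In this section the prior is $\gamma:=\mathcal N(0,\Sigma_1)$, where $\Sigma_1\succ0$ and
$$
\operatorname{tr}\Sigma_1^{\,p}\le1\quad\text{for some }p\in[1,\infty). \tag{2.2}
$$
For $p=1$ this is the usual normalization $\mathbb E\|\Theta^\star\|^2\le1$. Larger $p$ allows much stronger signals, such as $\Sigma_1=d^{-1/p}I$. Any other bound in (2.2) reduces to $1$ by rescaling $\Theta^\star$ and the noise together. **Throughout, $C$ and $c$ denote positive constants that depend only on $f$ and $p$.**

No comparison like (1.2) can hold for all outcomes. Take $d=1$, $\Sigma_1=1$, $A_t=1$ and Cauchy noise, for which $J=1/2$. If $n$ observations equal $2$ and $n$ equal $-2$, the posterior density is proportional to
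$$
e^{-x^2/2}\big[(x^2-3)^2+16\big]^{-n}.
$$
Its variance tends to $3$, while (1.1) gives $1/(1+n)$. For large $n$, the variance exceeds $1$ on an open set of outcomes. Among sufficiently many independent coordinates, one will land in that set with probability close to one. Hence (2.2) cannot be weakened to $\|\Sigma_1\|\le1$.

We must therefore show that an adaptive rule cannot steer the posterior into such a state, even with unlimited time. The posterior density is proportional to $e^{-\Phi_t}$, where
$$
\Phi_t(x):=\tfrac12\|x\|_{\Sigma_1^{-1}}^2+\sum_{s<t}U(Y_s-\langle A_s,x\rangle).
$$
The Hessian is $\nabla^2\Phi_t(x)=\Sigma_t^{-1}+H_t(x)$, with
$$
H_t(x):=\sum_{s<t}\big(U''(Y_s-\langle A_s,x\rangle)-J\big)A_sA_s^\top .
$$
The first lemma controls $H_t$ at the true parameter. It uses the matrix supermartingale of Tropp (2011), started from $\Sigma_1^p$ in order to remove the dimension.

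**Lemma 2.1 (Curvature at the truth).** *Assume (2.1) and (2.2), and let $\Theta^\star$ have any law. For $\eta\in(0,1]$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
$$
\pm H_t(\Theta^\star)\preccurlyeq\eta\,\Sigma_t^{-1}+\frac C\eta\Big(\ell+\log\frac1\eta\Big)I\qquad\text{for all }t.
$$

Curvature at typical points does not exclude several distant modes. For that we need convexity *between* typical points. The next lemma is the Prékopa–Leindler argument of Maurey (1991), applied to a set that need not be convex.

**Lemma 2.2.** *Let $\nu$ be a probability measure with density proportional to $e^{-\Phi}$, and let $\Sigma\succ0$ and $b\ge0$. Suppose that all $x,y$ in a Borel set $\mathcal G$ satisfy*
$$
\Phi\Big(\frac{x+y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2-\frac1{32}\|x-y\|_{\Sigma^{-1}}^2+b. \tag{2.3}
$$
*Let $g$ be $1$-Lipschitz on $\mathcal G$ for $\|\cdot\|_{\Sigma^{-1}}$, with median $m$ under $\nu(\cdot\mid\mathcal G)$. Then, for $r>0$,*
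$$
\nu\big(x\in\mathcal G:\ |g(x)-m|\ge r\big)\le2e^{b-r^2/32}.
$$

To verify (2.3), we show that any two typical points make almost the same predictions in all but a few rounds. A covering argument would bound the number of exceptional rounds in terms of $d$ or $t$. The following lemma, which is the central step of the proof, avoids both. Set $\alpha:=J/(32M)$.

**Lemma 2.3 (Finitely many forecasting errors).** *For every $\ell\ge1$ there are $\mathcal F_t$-measurable forecasts $\widehat Y_t$ such that, with probability at least $1-e^{-\ell}$,*
$$
\#\big\{t\ge1:\ |\langle A_t,\Theta^\star\rangle-\widehat Y_t|>4\alpha\big\}\le C\ell^{\,p}.
$$

For a narrow prior, the proof is an induction on time. Accurate forecasts so far make $\Phi_t$ convex on the relevant set, and this makes the next forecast accurate. A general prior becomes narrow once a noisy copy of its leading coordinates is revealed, a compression in the spirit of Dong and Van Roy (2018). We then remove this side information by the defensive forecasting method of Vovk et al. (2005).

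**Lemma 2.4 (Approximate convexity).** *For every $\ell\ge1$ there are $\mathcal F_t$-measurable sets $\mathcal G_t$ with*
$$
\mathbb P(\Theta^\star\in\mathcal G_t\text{ for all }t)\ge1-e^{-\ell}
$$
*such that all $x,y\in\mathcal G_t$ satisfy (2.3) with $\Phi=\Phi_t$, $\Sigma=\Sigma_t$ and*
$$
b=C\min\big\{\ell^{\,p^2+1},\ \ell^{\,p}\|x-y\|^2\big\}.
$$

We can now state the main theorem. Let $\varphi(x):=x\log(e^2/x)$, which is increasing on $[0,1]$. It acts on matrices through their eigenvalues.

**Theorem 2.5 (Gaussian formula for general noise).** *Assume (2.1), (2.2) and $\Theta^\star\sim\gamma$. For $\delta\in(0,1)$, put*
$$
\Lambda:=C\log^{p^2+2}(e/\delta),\qquad \rho_t:=\Lambda\sqrt{\varphi(\|\Sigma_t\|)}.
$$
*With probability at least $1-\delta$, the following hold for all $t\ge1$.*

1. *$(1+\rho_t)^{-2}\,\Sigma_t\preccurlyeq\Gamma_t\preccurlyeq(1+\rho_t)^2\,\Sigma_t$.*
2. *For every $k\le d$ and every $B\in\mathbb R^{k\times d}$ of rank $k$, the image $B\pi_t$ of the posterior under $B$ satisfies*
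$$
\operatorname{KL}\big(B\pi_t\,\big\|\,\mathcal N(B\mu_t,B\Sigma_tB^\top)\big)\le\Lambda^2\min\big\{k\,\varphi(\|\Sigma_t\|),\ \operatorname{tr}\varphi(\Sigma_t)\big\}.
$$

Both the time $t$ and the matrix $B$ may be chosen after seeing the data. No exploration condition is needed. For example, if $\Sigma_1=I/d$ and $\delta$ is fixed, then all marginals of dimension $o(d/\log d)$ are asymptotically Gaussian as $d\to\infty$, uniformly over time.

**Corollary 2.6 (Two-sided elliptical potential).** *On the same event, $\Gamma_t\preccurlyeq(1+\rho_s)^4\,\Gamma_s$ for all $s\le t$. Moreover, for all $T$,*
$$
\frac1{(1+\rho_1)^{2}}\log\frac{\det\Sigma_1}{\det\Sigma_{T+1}}
\le J\sum_{t=1}^TA_t^\top\Gamma_tA_t
\le(1+\rho_1)^2(1+J\|\Sigma_1\|)\log\frac{\det\Sigma_1}{\det\Sigma_{T+1}}.
$$

We have not optimized the power of $\log(e/\delta)$. The dependence of $\rho_t$ on $\|\Sigma_t\|$ is optimal, including the logarithm, even for deterministic actions.

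**Proposition 2.7.** *Take logistic noise and $\Sigma_1=I/d$, and play each coordinate vector $d$ times. At $t=d^2+1$, with probability tending to one as $d\to\infty$,*
$$
\|\Sigma_t^{-1/2}\Gamma_t\Sigma_t^{-1/2}\|\ge1+c\sqrt{\varphi(\|\Sigma_t\|)}.
$$

## 3. Linear Thompson Sampling

In round $t$, the learner receives a set $\mathcal A_t$ of at most $K$ vectors in the unit ball. The sets are chosen by an adversary who sees all past actions and rewards and may randomize, but has no other access to $\Theta^\star$. The learner knows the prior $\pi$ and the noise law. Ties are broken by a fixed rule.

> **Algorithm 1 (LinTS).** For $t=1,2,\dots$:
> 1. Receive $\mathcal A_t$.
> 2. Draw $\widetilde\Theta_t\sim\pi_t$.
> 3. Play $A_t=\arg\max_{a\in\mathcal A_t}\langle a,\widetilde\Theta_t\rangle$ and observe $Y_t$.

Let $A_t^\star$ be the best action in $\mathcal A_t$, and define
$$
\operatorname{BayesRegret}(T):=\mathbb E\sum_{t\le T}\langle A_t^\star-A_t,\Theta^\star\rangle.
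$$
We assume (2.1) and allow two kinds of prior. In both, $\gamma=\mathcal N(0,\Sigma_1)$ and $D:=\operatorname{KL}(\pi\|\gamma)$.

- **(G)** $\pi=\gamma$ and (2.2) holds, so $D=0$.
- **(B)** $\pi$ is any law on the unit ball, and $\Sigma_1\succ0$ is any matrix with $\operatorname{tr}\Sigma_1\le1$. Here $p=1$.

The analysis rests on a maximal inequality. It replaces the Cauchy–Schwarz step of Hamidi and Bayati (2021), which costs a factor $d$.

**Lemma 3.1.** *Under (G) or (B), for any rule that selects the actions, any $t$, and any $\mathcal F_t$-measurable vectors $v_1,\dots,v_K$,*
$$
\mathbb E\max_{k\le K}\frac{\langle v_k,\Theta^\star-\mu_t\rangle^2}{v_k^\top\Sigma_tv_k}\le C(1+\log K+D),
$$
*where $0/0:=0$. In particular, $\mathbb E\|\Sigma_t^{-1/2}\Gamma_t\Sigma_t^{-1/2}\|\le C(1+D)$.*

**Theorem 3.2.** *Under (G) or (B), LinTS satisfies*
$$
\operatorname{BayesRegret}(T)\le C\sqrt{(1+\log K+D)\;T\;\mathbb E\log\frac{\det\Sigma_1}{\det\Sigma_{T+1}}}.
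$$

**Remark 3.3.** The log-determinant is at most $d\log(1+JT/d)$, so under (G) the regret is $O(\sqrt{dT\log K\log T})$ for $K,T\ge2$. The uniform law on the ball has density at most $(d/2)!\,(2e/d)^{d/2}=O(\sqrt d)$ with respect to $\mathcal N(0,I/d)$. Its regret is therefore $O(\sqrt{dT\log(dK)\log T})$.

For comparison, the minimax regret for oblivious action sets is $\sqrt{dT\log K\log T}$ up to iterated logarithms (Li et al. 2019). If the sets may depend on both the history and the parameter, it is $\Omega(K^{1/4}\sqrt{dT})$ for $2\le K\le d$ and $T\ge d^2$ (Jin 2026). These are worst-case statements, not lower bounds for the priors considered here.

**Remark 3.4.** Since $C$ is dimension-free, the theorem covers Gaussian process priors. Let $g=\sum_i\sqrt{\nu_i}\,Z_i\phi_i$ on a finite domain of any size, where the $Z_i$ are independent standard normals, $|\phi_i|\le1$, and $0<\nu_i=O(i^{-1-2a})$ for some $a>0$. Periodic Matérn processes of every smoothness have this form.

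Use features proportional to $i^{-(1+a)/2}\phi_i(x)$, which are bounded in $\ell_2$. The coefficients then have variances $O(i^{-a})$. Compressing their covariance to the span of the features does not increase its eigenvalues, so (2.2) holds after rescaling, with $p=\max(1,2/a)$. The regret is thus $O(\sqrt{T\,\mathsf G_T\log(2K)})$, where $\mathsf G_T$ is the maximal information gain of Srinivas et al. (2010) at noise variance $1/J$.

Smooth non-Gaussian noise costs only a constant in Lemma 3.1. A non-Gaussian prior can cost much more, and the linear dependence on $D$ in that lemma cannot be improved.

**Proposition 3.5.** *Take standard Gaussian noise and $\Sigma_1=I/d$. For all large even $d$, there are a prior on the unit ball with $D\le d$, a deterministic action sequence, and a time $t$ such that*
$$
\mathbb E\|\Sigma_t^{-1/2}\Gamma_t\Sigma_t^{-1/2}\|\ge cd.
$$

**Remark 3.6.** Our noise condition requires no moments, but it does require smoothness, which Hamidi and Bayati (2021) do not need. We do not know the weakest smoothness under which Lemma 3.1 holds.

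## Appendix A. Proofs of Section 2

Write $V_t:=\sum_{s<t}A_sA_s^\top$ and $w_t:=A_t^\top\Sigma_tA_t$. Then $JV_t\preccurlyeq\Sigma_t^{-1}$ and $w_t\le\|\Sigma_t\|\le1$. We always use the smallest median, and set it to $0$ when the conditioning set is null. This makes the constructions below measurable. We first record four facts.

*Regularity.* Taylor's formula gives
$$
1=\int f(y-u)\,dy\ge e^{-Mu^2/2}\,\mathbb E\,e^{uU'(\varepsilon_1)}\qquad\text{for all }u.
$$
Thus $U'(\varepsilon_1)$ has all moments, and $f'$ and $f''$ are integrable. It follows that $f$ is bounded and that the two formulas for $J$ agree. Under a Gaussian prior, the posterior therefore has Gaussian tails, while $\nabla\Phi_t$ grows at most linearly. This justifies the integrations by parts and the differentiations under the integral below.

*Higher-order potentials.* If $g$ is convex on $[0,1]$ with $g(0)=0$, Jensen's inequality gives
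$$
g(a^\top\Sigma_ta)\le a^\top g(\Sigma_t)\,a\qquad\text{for }\|a\|\le1. \tag{A.1}
$$
The map $X\mapsto\operatorname{tr}X^{-p}$ is convex on positive definite matrices. Its tangent inequality at $\Sigma_{t+1}^{-1}$, followed by (A.1), gives
$$
\operatorname{tr}\Sigma_t^p-\operatorname{tr}\Sigma_{t+1}^p\ge pJ\,A_t^\top\Sigma_{t+1}^{p+1}A_t\ge pJ\Big(\frac{w_t}{1+Jw_t}\Big)^{p+1}.
$$
Summing over $t$, we obtain
$$
\sum_{t\ge1}w_t^{p+1}\le C. \tag{A.2}
$$
Similar potentials appear in Carpentier et al. (2020) and Zhu et al. (2026).

*Moving the Hessian.* Suppose that $|\langle A_s,z-x\rangle|\le8\alpha$ for all but $n$ of the rounds $s<t$. Since $8\alpha M=J/4$, condition (2.1) implies
$$
H_t(z)\succcurlyeq H_t(x)-\tfrac14\Sigma_t^{-1}-2Mn\,I. \tag{A.3}
$$
We combine this with the elementary fact that, if $\nabla^2\Phi\succcurlyeq Q$ on a segment $[x,y]$ for a symmetric matrix $Q$, then
$$
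\Phi\Big(\frac{x+y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2-\frac18(x-y)^\top Q(x-y). \tag{A.4}
$$

*Gaussian norms.* By Gaussian concentration, a centered Gaussian vector $Z$ with covariance $Q\preccurlyeq I$ satisfies
$$
\mathbb P\big(\|Z\|^2>2\operatorname{tr}Q+4\ell\big)\le e^{-\ell}. \tag{A.5}
$$

### Proof of Lemma 2.1

The variable $\zeta_s:=U''(\varepsilon_s)-J$ is centered, lies in an interval of length $2M$, and is independent of $(\mathcal F_s,\Theta^\star)$. Hoeffding's lemma and $\|A_s\|\le1$ give
$$
\log\mathbb E\big[e^{\pm\lambda\zeta_sA_sA_s^\top}\,\big|\,\mathcal F_s,\Theta^\star\big]\preccurlyeq\tfrac12M^2\lambda^2A_sA_s^\top.
$$
For a fixed symmetric $Q$ and a bounded random symmetric $X$, Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{Q+X}\le\operatorname{tr}\exp(Q+\log\mathbb Ee^X)$; see Tropp (2011). Hence, for each sign,
$$
\operatorname{tr}\exp\big(p\log\Sigma_1\pm\lambda H_t(\Theta^\star)-\tfrac12M^2\lambda^2V_t\big)
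$$
is a nonnegative supermartingale. It starts at $\operatorname{tr}\Sigma_1^p\le1$. By the maximal inequality, both supermartingales stay below $2e^\ell$ with probability at least $1-e^{-\ell}$. On this event,
$$
\pm\lambda H_t(\Theta^\star)\preccurlyeq\tfrac12M^2\lambda^2V_t+p\log\Sigma_1^{-1}+(\ell+\log2)I.
$$
Take $\lambda=2J\eta/M^2$, so that the first term on the right equals $\lambda\eta JV_t$. The inequality $\log y\le y$ gives
$$
p\log\Sigma_1^{-1}\preccurlyeq\lambda\eta\,\Sigma_1^{-1}+p\log\Big(\frac p{\lambda\eta}\Big)I.
$$
Substituting and dividing by $\lambda$ proves the lemma. ∎

### Proof of Lemma 2.2

The Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $h(\frac{x+y}2)\ge\sqrt{h_1(x)h_2(y)}$ for all $x,y$, then $\int h\ge(\int h_1\int h_2)^{1/2}$.

Let $\mathcal B_1:=\{x\in\mathcal G:g(x)\ge m+r\}$ and $\mathcal B_2:=\{x\in\mathcal G:g(x)\le m\}$. These sets are at distance at least $r$. By (2.3), we may take $h_i=e^{-\Phi}\mathbf 1_{\mathcal B_i}$ and $h=e^{-\Phi+b-r^2/32}$. This yields
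$$
\sqrt{\nu(\mathcal B_1)\nu(\mathcal B_2)}\le e^{b-r^2/32}.
$$
Since $m$ is a median, $\nu(\mathcal B_1)\le\nu(\mathcal B_2)$, so $\nu(\mathcal B_1)\le e^{b-r^2/32}$. The lower tail is handled in the same way. ∎

In particular, independent $X,X'\sim\nu$ satisfy
$$
\mathbb P\big(X,X'\in\mathcal G,\ |g(X)-g(X')|\ge r\big)\le4e^{b-r^2/128}. \tag{A.6}
$$

### Proof of Lemma 2.3

Let $v:=c_0/\ell$, where $c_0$ is a sufficiently small constant depending on $f$ and $p$.

**Step 1: narrow priors.** Suppose first that the prior is Gaussian with an arbitrary mean, and that its covariance satisfies (2.2) and $\|\Sigma_1\|\le v$. The mean does not affect the Hessian of the log-posterior. We construct forecasts with
$$
\mathbb P\big(|\langle A_t,\Theta^\star\rangle-\widehat Y_t|\le\alpha\text{ for all }t\big)\ge1-2e^{-\ell}. \tag{A.7}
$$
Define recursively
$$
\mathcal D_t:=\big\{x:\ H_t(x)\succcurlyeq-\tfrac12\Sigma_t^{-1},\ \ |\langle A_s,x\rangle-\widehat Y_s|\le\alpha\text{ for all }s<t\big\},
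$$
and let $\widehat Y_t$ be the median of $\langle A_t,\cdot\rangle$ under $\pi_t(\cdot\mid\mathcal D_t)$.

By (A.3) with $n=0$, we have $\nabla^2\Phi_t\succcurlyeq\frac14\Sigma_t^{-1}$ on every segment with endpoints in $\mathcal D_t$. By (A.4), condition (2.3) holds on $\mathcal D_t$ with $b=0$. The function $\langle A_t,\cdot\rangle$ is $\sqrt{w_t}$-Lipschitz for $\|\cdot\|_{\Sigma_t^{-1}}$, and $w_t\le v$. Lemma 2.2 therefore gives
$$
\mathbb P\big(\Theta^\star\in\mathcal D_t,\ |\langle A_t,\Theta^\star\rangle-\widehat Y_t|>\alpha\,\big|\,\mathcal F_t\big)\le2e^{-\alpha^2/(32w_t)}\le Cw_t^{p+1}e^{-\alpha^2/(64v)}.
$$
By (A.2), these bounds sum over $t$ to at most $e^{-\ell}$ when $c_0$ is small.

Now apply Lemma 2.1 with $\eta=1/4$. Since $\Sigma_t^{-1}\succcurlyeq(\ell/c_0)I$, it shows for small $c_0$ that $H_t(\Theta^\star)\succcurlyeq-\frac12\Sigma_t^{-1}$ for all $t$, with probability at least $1-e^{-\ell}$. On this event, $\Theta^\star\in\mathcal D_t$ at the first time $t$ at which a forecast errs by more than $\alpha$. This proves (A.7).

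**Step 2: side information.** Return to the prior $\gamma$. Choose coordinates in which $\Sigma_1=\operatorname{diag}(\lambda_i)$, and let $\mathcal I:=\{i:\lambda_i>v\}$. By (2.2),
$$
|\mathcal I|\le\sum_{i\in\mathcal I}\lambda_i/v\le v^{-p}. \tag{A.8}
$$
Let $S:=(\Theta^\star_i+\sqrt v\,Z_i)_{i\in\mathcal I}$, where the $Z_i$ are standard normals independent of everything else. The actions do not use $S$.

Given $S=z$, the parameter is Gaussian with a diagonal covariance whose entries are at most $\min(\lambda_i,v)$. The noise and the auxiliary randomness keep their laws and remain independent of it. Step 1 thus provides $\mathcal F_t$-measurable forecasts $\widehat Y_t(z)$, jointly measurable in $z$. Let $\tau$ be the first $t$ with $|\langle A_t,\Theta^\star\rangle-\widehat Y_t(S)|>\alpha$. Then $\mathbb P(\tau<\infty)\le2e^{-\ell}$.

Let $\mathsf Q$ be the law of $S$, and let $\mathsf Q_x$ be its law given $\Theta^\star=x$. Then
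$$
\iota:=\log\frac{d\mathsf Q_{\Theta^\star}}{d\mathsf Q}(S)=\frac12\sum_{i\in\mathcal I}\Big[\log\Big(1+\frac{\lambda_i}v\Big)+\frac{S_i^2}{\lambda_i+v}-Z_i^2\Big].
$$
By (A.5) and (A.8), $\iota\le C\ell^p$ with probability at least $1-e^{-\ell}$.

**Step 3: removing the side information.** Let $m_0$ be the median of the noise. Since $f>0$, there is $\beta\in(0,1)$ such that $\mathbb E\operatorname{sign}(\varepsilon_1+u-m_0)$ is at least $\beta$ for $u\ge\alpha$ and at most $-\beta$ for $u\le-\alpha$. Let $\chi$ be the odd function that equals $0$ on $[0,2\alpha]$, equals $\beta/4$ on $[3\alpha,\infty)$, and is linear in between.

Starting from $W_1\equiv1$, let $\widehat Y_t$ be the smallest root of
$$
y\mapsto\int W_t(z)\,\chi\big(\widehat Y_t(z)-y\big)\,\mathsf Q(dz).
$$
This function is continuous and its limits at $\pm\infty$ have opposite signs, so the root exists. It is $\mathcal F_t$-measurable. Then set
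$$
g_t(z):=\chi\big(\widehat Y_t(z)-\widehat Y_t\big),\qquad X_t:=\operatorname{sign}(Y_t-\widehat Y_t-m_0),\qquad W_{t+1}:=W_t\,(1+g_tX_t).
$$
The choice of $\widehat Y_t$ ensures that $\int W_t\,d\mathsf Q=1$ for all $t$.

Fix $T$. Given $\Theta^\star$, the variable $S$ is independent of $\mathcal F_{T+1}$. Hence
$$
\mathbb E\big[W_{T+1}(S)\,e^{-\iota}\big]=\mathbb E\int W_{T+1}\,d\mathsf Q=1. \tag{A.9}
$$

Write $u_t:=\langle A_t,\Theta^\star\rangle-\widehat Y_t$ and $g:=g_t(S)$. The event $\{t<\tau\}$ is determined by $(\mathcal F_t,\Theta^\star,S)$. On this event, if $g\ne0$, then $|u_t|\ge\alpha$ and $u_t$ has the sign of $g$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get on $\{t<\tau\}$
$$
\mathbb E\big[(1+gX_t)^{-1}\,\big|\,\mathcal F_t,\Theta^\star,S\big]\le1-\beta|g|+2g^2\le e^{-\beta|g|/2}.
$$
Moreover, $t<\tau$ and $|u_t|>4\alpha$ together force $|g|=\beta/4$. With $N_T:=\#\{t\le T:|u_t|>4\alpha\}$, iterating the last display gives
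$$
\mathbb E\big[\mathbf 1\{\tau>T\}\,W_{T+1}(S)^{-1}e^{\beta^2N_T/8}\big]\le1. \tag{A.10}
$$

Apply Markov's inequality to (A.9) and (A.10), and use Step 2. With probability at least $1-5e^{-\ell}$,
$$
\beta^2N_T/8\le\log W_{T+1}(S)+\ell\le\iota+2\ell\le C\ell^p.
$$
The forecasts and the bound do not depend on $T$, and $N_T$ is nondecreasing. So we may let $T\to\infty$. Replacing $\ell$ by $\ell+2$ completes the proof. ∎

### Proof of Lemma 2.4

Take the forecasts of Lemma 2.3 at level $\ell+2$. For a large constant $C_1$, put $\kappa:=(1+4M)C_1\ell^p$. Let $P$ be the projection onto the eigenvectors of $\Sigma_1$ with eigenvalue above $1/(4\kappa)$. Then
$$
\operatorname{tr}(P\Sigma_1)\le(4\kappa)^{p-1},\qquad\kappa I\preccurlyeq\tfrac14\Sigma_1^{-1}+\kappa P.
$$
Let $\mathcal G_t$ consist of the points $x$ such that:

1. $|\langle A_s,x\rangle-\widehat Y_s|\le4\alpha$ for all but at most $C_1\ell^p$ rounds $s<t$;
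2. $H_t(x)\succcurlyeq-\frac14\Sigma_t^{-1}-C_1\ell I$;
3. $\|Px\|^2\le2(4\kappa)^{p-1}+4(\ell+2)$.

By Lemma 2.3, Lemma 2.1 and (A.5), $\Theta^\star$ lies in every $\mathcal G_t$ with probability at least $1-3e^{-\ell-2}\ge1-e^{-\ell}$.

Let $x,y\in\mathcal G_t$ and $z\in[x,y]$. Then $|\langle A_s,z-x\rangle|\le8\alpha$ for all but at most $2C_1\ell^p$ rounds. By (A.3),
$$
\nabla^2\Phi_t(z)\succcurlyeq\tfrac12\Sigma_t^{-1}-\kappa I\succcurlyeq\tfrac14\Sigma_t^{-1}-\kappa P.
$$
By (A.4), condition (2.3) holds with $b=\kappa\|P(x-y)\|^2/8$. This is at most $C\ell^p\|x-y\|^2$. By condition 3, it is also at most $C(\kappa^p+\kappa\ell)\le C\ell^{p^2+1}$. ∎

### Proof of Theorem 2.5

Put $L:=\log(e/\delta)$ and $q:=p^2+1$.

**Step 1: the good event.** For $j\ge1$, let $\mathcal G_t^j$ be the sets of Lemma 2.4 at level $\ell=L+2j+3$. They satisfy (2.3) with $b_j:=C(L+j)^q$, and we may assume $b_j\ge j$.

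Let $\mathcal Z_t$ be the set of $x$ such that
$$
\pm H_t(x)\preccurlyeq\eta\,\Sigma_t^{-1}+\frac C\eta\Big(L+\log\frac1\eta\Big)I\qquad\text{for all }\eta\in\{1,\tfrac12,\tfrac14,\dots\}. \tag{A.11}
$$
Apply Lemma 2.1 with $\eta=2^{-k}$ and $\ell=L+k+3$, and sum over $k\ge0$. This shows that $\Theta^\star\in\mathcal Z_t$ for all $t$, with probability at least $1-\delta/32$.

For any event $\mathcal E$, the martingale $\mathbb P(\mathcal E\mid\mathcal F_t)$ ever exceeds $a$ with probability at most $\mathbb P(\mathcal E)/a$. We apply this to the event that $\Theta^\star\notin\mathcal Z_t$ for some $t$, and to the corresponding event for each $j$. It follows that, with probability at least $1-\delta$,
$$
\pi_t(\mathcal Z_t)\ge\tfrac34\quad\text{and}\quad\pi_t(\mathcal G_t^j)\ge1-\tfrac18e^{-j}\qquad\text{for all }t,j.
$$
Fix such an outcome and a time $t$, and drop the subscript $t$. From now on, probabilities refer only to independent draws $X,X'$ from the posterior $\pi$.

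**Step 2: localization to polytopes.** Discard the rounds with $A_s=0$. For $s<t$, let $h_s:=A_s^\top\Sigma A_s\le w_s$, and define the seminorm
$$
[x]:=\max_{s<t}\frac{|\langle A_s,x\rangle|}{\sqrt{\varphi(h_s)}},
$$
with an empty maximum equal to zero. Apply (A.6) to each function $\langle A_s,\cdot\rangle/\sqrt{h_s}$. For $r^2\ge128(p+1)$, using (A.2),
$$
\mathbb P\big(X,X'\in\mathcal G^j,\ [X-X']>r\big)\le4e^{b_j-r^2/64}\sum_sh_s^{r^2/128}\le Ce^{b_j-r^2/64}.
$$
Hence $\mathbb P([X-X']>r_j)\le e^{-j}/2$ for a suitable $r_j=C\sqrt{b_j}\ge1$.

The function $x'\mapsto\sum_je^{j/2}\,\mathbb P([X-x']>r_j)$ therefore has $\pi$-mean at most $1$. It is at most $2$ on a set of mass at least $1/2$, so it is at most $2$ at some point $x_0\in\mathcal Z$. The convex sets $\mathcal K^j:=\{x:[x-x_0]\le r_j\}$ then satisfy
$$
\pi(\mathcal K^j)\ge1-2e^{-j/2}\qquad\text{for all }j.
$$

**Step 3: the score is nearly linear.** Define
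$$
G(x):=\Sigma^{1/2}\big(\nabla\Phi(x)-\Sigma^{-1}(x-\mu)\big),
$$
which has mean zero under $\pi$. Put
$$
a_s:=\Sigma^{1/2}A_s,\qquad N:=\Sigma^{1/2}H(x_0)\Sigma^{1/2},\qquad R:=\sum_{s<t}\varphi(h_s)\,a_sa_s^\top.
$$
For $x\in\mathcal K^j$, condition (2.1) gives
$$
\Sigma^{1/2}H(x)\Sigma^{1/2}=N+\sum_s\psi_sa_sa_s^\top\qquad\text{with}\qquad|\psi_s|\le Mr_j\sqrt{\varphi(h_s)}.
$$
Since $J\sum_sa_sa_s^\top\preccurlyeq I$, any scalars $y_s$ satisfy $\|\sum_sy_sa_s\|^2\le J^{-1}\sum_sy_s^2$. Thus, for every vector $u$ and every $x\in\mathcal K^j$,
$$
\|\Sigma^{1/2}H(x)\Sigma^{1/2}u\|\le Cr_j\sigma_u,\qquad\text{where }\sigma_u^2:=u^\top(N^2+R)u.
$$
The left side is the dual norm of the gradient of $\langle u,G\rangle$. As $\mathcal K^j$ is convex, $\langle u,G\rangle$ is $Cr_j\sigma_u$-Lipschitz on it for $\|\cdot\|_{\Sigma^{-1}}$.

Apply (A.6) on $\mathcal G^j\cap\mathcal K^j$ with $r^2=128(b_j+j)$, and add the probability that $X$ or $X'$ lies outside this set. We obtain
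$$
\mathbb P\big(|\langle u,G(X)-G(X')\rangle|>Cb_j\sigma_u\big)\le Ce^{-j/2}\qquad\text{for all }j\ge1.
$$
The variance of $\langle u,G(X)\rangle$ is therefore at most $C\sigma_u^2\big(b_1^2+\sum_jb_{j+1}^2e^{-j/2}\big)$. Hence
$$
\mathbb E\,GG^\top\preccurlyeq CL^{2q}(N^2+R). \tag{A.12}
$$

**Step 4: bounding $N$ and $R$.** Since $h_s\le\|\Sigma\|$, we have $\|R\|\le\varphi(\|\Sigma\|)/J$. The function $x\varphi(x)$ is convex on $[0,1]$, so (A.1) gives
$$
\operatorname{tr}R=\sum_sh_s\varphi(h_s)\le\sum_sA_s^\top\Sigma\varphi(\Sigma)A_s\le J^{-1}\operatorname{tr}\varphi(\Sigma).
$$
Let $\lambda_i$ now denote the $i$-th largest eigenvalue of $\Sigma$. Since $x_0\in\mathcal Z$, (A.11) gives
$$
\pm N\preccurlyeq\eta I+\frac C\eta\Big(L+\log\frac1\eta\Big)\Sigma
$$
for every dyadic $\eta\le1$. Choose such an $\eta$ in $(\frac12\sqrt{\varphi(\lambda_i)},\sqrt{\varphi(\lambda_i)}\,]$. By Weyl's monotonicity principle, the $i$-th largest eigenvalues of both $N$ and $-N$ are at most $CL\sqrt{\varphi(\lambda_i)}$. Thus $\|N^2\|\le CL^2\varphi(\|\Sigma\|)$ and $\operatorname{tr}N^2\le CL^2\operatorname{tr}\varphi(\Sigma)$.

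With $\Lambda=CL^{q+1}$, inequality (A.12) now yields
$$
\|\mathbb E\,GG^\top\|\le\rho^2,\qquad\mathbb E\|G\|^2\le\Lambda^2\operatorname{tr}\varphi(\Sigma). \tag{A.13}
$$

**Step 5: conclusion.** Let $\xi:=\Sigma^{-1/2}(X-\mu)$. The gradient of its negative log-density is $\xi+G$. For a unit vector $u$, integration by parts gives
$$
\mathbb E\big[\langle u,\xi+G\rangle\langle u,\xi\rangle\big]=1.
$$
Put $s^2:=\mathbb E\langle u,\xi\rangle^2=u^\top\Sigma^{-1/2}\Gamma\Sigma^{-1/2}u$. By Cauchy–Schwarz and (A.13), $|1-s^2|\le\rho s$. Hence $\max(s,1/s)\le1+\rho$, which is part 1.

For part 2, write $B\Sigma^{1/2}=B'O$, where $B'$ is invertible and $O\in\mathbb R^{k\times d}$ has orthonormal rows. The divergence in question equals that of $O\xi$ from $\mathcal N(0,I_k)$.

Let $h$ be the density of $O\xi$ relative to $\mathcal N(0,I_k)$. Differentiating the marginal density gives $\nabla\log h(O\xi)=-\mathbb E[OG\mid O\xi]$. The Gaussian logarithmic Sobolev inequality (Gross 1975) bounds the divergence by $\frac12\mathbb E\|\nabla\log h(O\xi)\|^2$. This is at most $\frac12\mathbb E\|OG\|^2$, and (A.13) completes the proof. ∎

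### Proof of Corollary 2.6

Both $\Sigma_t$ and $\rho_t$ are nonincreasing, so the first claim follows from part 1 of the theorem. For the second, use part 1 together with $\det\Sigma_t/\det\Sigma_{t+1}=1+Jw_t$ and
$$
\log(1+x)\le x\le(1+x)\log(1+x)\qquad\text{for }x=Jw_t\le J\|\Sigma_1\|.\qquad∎
$$

### Proof of Proposition 2.7

Here $\Sigma_t=I/((1+J)d)$, and the coordinates are independent experiments. For logistic noise, $U'(y)=\tanh(y/2)$ is odd and bounded by $1$, while $U''$ is even, positive and nonconstant.

Consider one coordinate, with true value $\theta$ and noise variables $\varepsilon_1,\dots,\varepsilon_d$. Its negative log-posterior is, up to a constant,
$$
\phi(x)=\frac{dx^2}2+\sum_{j\le d}U(\theta+\varepsilon_j-x).
$$
By the Berry–Esseen theorem, for small $c$ and large $d$, the event
$$
\phi''(\theta)\le(1+J)d-c\sqrt{d\log d}
$$
has probability at least $d^{-1/4}$. This event depends only on the $|\varepsilon_j|$. Given these, $\phi'(\theta)=d\theta-\sum_jU'(\varepsilon_j)$ is centered with variance at most $2d$, so $|\phi'(\theta)|\le2\sqrt d$ with conditional probability at least $1/2$. With probability tending to one, some coordinate satisfies both conditions.

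Let $X$ follow the posterior of such a coordinate. Since $\phi''\ge d$, integration by parts gives
$$
1=\mathbb E[(X-\theta)\phi'(X)]\ge d\,\mathbb E(X-\theta)^2-2\sqrt d\,\mathbb E|X-\theta|.
$$
Hence $\mathbb E|X-\theta|\le3/\sqrt d$. As $|\phi'''|\le Md$, it follows that
$$
\mathbb E\phi''(X)\le(1+J)d-c\sqrt{d\log d}+3M\sqrt d.
$$
The Cramér–Rao inequality $\operatorname{Var}X\ge1/\mathbb E\phi''(X)$ finishes the proof. ∎

## Appendix B. Proofs of Section 3

### Proof of Lemma 3.1

We may assume $D<\infty$. Put $h:=d\pi/d\gamma$. The actions and the vectors $v_k$ are fixed functions of the observations and the auxiliary randomness. Let $\mathbb P_\gamma$ be the law obtained by keeping these functions and drawing $\Theta^\star$ from $\gamma$. Then $d\mathbb P/d\mathbb P_\gamma=h(\Theta^\star)$.

Let $\mathbb B$ be $\mathbb R^d$ in case (G) and the unit ball in case (B). Fix $\ell\ge1$, and take the sets $\mathcal G_t$ of Lemma 2.4 under $\mathbb P_\gamma$. On $\mathcal G_t\cap\mathbb B$, condition (2.3) holds with $b_\ell=C\ell^{p^2+1}$ in case (G), and with $b_\ell=C\ell$ in case (B).

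The functions $g_k:=\langle v_k,\cdot\rangle/\|v_k\|_{\Sigma_t}$ are $1$-Lipschitz for $\|\cdot\|_{\Sigma_t^{-1}}$. Let $m_k$ be their medians under the $\gamma$-posterior conditioned on $\mathcal G_t\cap\mathbb B$. These medians are $\mathcal F_t$-measurable. Define
$$
r_\ell^2:=32(b_\ell+\ell+\log2K),\qquad\mathcal E_\ell:=\Big\{\Theta^\star\in\mathbb B,\ \max_k|g_k(\Theta^\star)-m_k|\ge r_\ell\Big\}.
$$
Lemmas 2.2 and 2.4 give $\mathbb P_\gamma(\mathcal E_\ell)\le2e^{-\ell}$. Changing the measure,
$$
\mathbb P(\mathcal E_\ell)\le\mathbb P\big(\log h(\Theta^\star)>\ell/2\big)+2e^{-\ell/2}.
$$

Under $\mathbb P$, let $\Theta'$ be a conditionally independent copy of $\Theta^\star$ given $\mathcal F_t$, and put $\Delta:=\max_k|g_k(\Theta^\star-\Theta')|$. Both points lie in $\mathbb B$ and have the same joint law with $\mathcal F_t$. Hence, for all $\ell\ge1$,
$$
\mathbb P(\Delta\ge2r_\ell)\le2\,\mathbb P\big(\log h(\Theta^\star)>\ell/2\big)+4e^{-\ell/2}.
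$$

In case (G), $h=1$, and integrating this tail gives $\mathbb E\Delta^2\le C(1+\log K)$. In case (B), $r_\ell^2$ is affine in $\ell$, so integrating gives
$$
\mathbb E\Delta^2\le C\big(1+\log K+\mathbb E(\log h(\Theta^\star))_+\big).
$$
The last expectation is at most $D+1$, because $x\log(1/x)\le1$. By conditional Jensen's inequality, replacing $\Theta'$ by $\mu_t$ can only decrease $\mathbb E\Delta^2$. This proves the first claim.

For the second, take $K=1$ and let $v_1$ be a measurable maximizer of $v^\top\Gamma_tv/v^\top\Sigma_tv$. ∎

### Proof of Theorem 3.2

Since $f>0$, the posterior, and hence LinTS, is defined for every sequence of observations. So Lemma 3.1 applies.

Condition on everything that precedes the draw of $\widetilde\Theta_t$, including $\mathcal A_t$. Then $\Theta^\star$ and $\widetilde\Theta_t$ are independent with law $\pi_t$. Thus $A_t$ and $A_t^\star$ have the same conditional law, $A_t$ is conditionally independent of $\Theta^\star$, and $\mu_t$ and $\Sigma_t$ are fixed. It follows that
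$$
\begin{aligned}
\mathbb E\langle A_t^\star-A_t,\Theta^\star\rangle
&=\mathbb E\langle A_t^\star,\Theta^\star-\mu_t\rangle\\
&\le\Big(\mathbb E\,A_t^{\star\top}\Sigma_tA_t^\star\Big)^{1/2}\Big(\mathbb E\max_{a\in\mathcal A_t}\frac{\langle a,\Theta^\star-\mu_t\rangle^2}{a^\top\Sigma_ta}\Big)^{1/2}\\
&\le C\sqrt{(1+\log K+D)\,\mathbb Ew_t}.
\end{aligned}
$$
Sum over $t$ and apply Cauchy–Schwarz. Since $w_t\le1$,
$$
J\sum_{t\le T}w_t\le(1+J)\sum_{t\le T}\log(1+Jw_t)=(1+J)\log\frac{\det\Sigma_1}{\det\Sigma_{T+1}},
$$
and the theorem follows. ∎

### Proof of Proposition 3.5

Let $\Theta^\star=(e_i+\xi)/2$, where $i$ is uniform on $\{1,\dots,d\}$ and $\xi$ is independent and uniform on the unit ball. The density of $\Theta^\star$ is at most $2^d$ times the uniform density on the ball. By Remark 3.3, $D\le d\log2+O(\log d)\le d$ for large $d$.

For each $j\le d/2$, play $(e_{2j-1}+e_{2j})/\sqrt2$ a total of $n$ times, and let $t$ be the next round. Let $\hat\jmath$ be the pair with the largest average reward, and put $v:=(e_{2\hat\jmath-1}-e_{2\hat\jmath})/\sqrt2$.

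For large $d$, we have $\|\xi\|_\infty\le1/10$ with probability at least $3/4$. On this event, the two coordinates of the pair containing $i$ sum to at least $0.4$ and differ by at least $0.4$, while every other pair sums to at most $0.1$. For $n$ large enough, $\hat\jmath$ identifies the pair containing $i$ with high probability. Therefore $\mathbb E\langle v,\Theta^\star\rangle^2\ge c$.

The prior and the likelihood are both invariant under swapping the two coordinates of a pair. Hence $\langle v,\mu_t\rangle=0$, and $\mathbb E\,v^\top\Gamma_tv\ge c$. Since $v^\top\Sigma_tv\le1/d$, the claim follows. ∎
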